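\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\cut}{\mathrm{cut}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\mc}{\mathrm{mc}}
\newcommand{\cP}{\mathcal P}

\title{Ordering by Hashing:\\ A Constant-Factor Approximation for\\ Minimum Logarithmic Arrangement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Large graphs are compressed by numbering their vertices so that the endpoints of a typical edge receive nearby numbers. The Minimum Logarithmic Arrangement problem (MLogA), introduced in 2009, asks for the numbering that minimizes the total bit length of the differences along edges. Every numbering is an $O(\log n)$-approximation, and to our knowledge nothing better was known for general graphs. We give a polynomial-time constant-factor approximation. We also show that there is no approximation scheme unless $\mathrm P=\mathrm{NP}$, so the problem is APX-complete. Our starting point is positional LSH, which Wolfson and Wagner used to express attention biases as mixtures of block-diagonal masks. It reduces MLogA to independent partitioning problems in which the size limit may be exceeded by a polynomial. We solve these with a nonlinear version of personalized PageRank. As a by-product, if some $k$ vertices form a set of conductance $\phi$, we find a set of conductance $(1+\varepsilon)\phi$ with $(k/(\varepsilon\phi))^{O(1/\varepsilon)}$ vertices. This avoids the square-root loss of random-walk algorithms.
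\end{abstract}

\section{Introduction}

The space taken by a compressed graph depends on the names of its vertices. Standard formats store differences between vertex numbers, so they work best when adjacent vertices have nearby numbers \cite{BV04}. Web pages can be sorted by URL, but most graphs come with no such order. Chierichetti et al.~\cite{CKL09} formalized the search for one as the \emph{Minimum Logarithmic Arrangement} problem (MLogA): place the $n$ vertices at positions $1,\ldots,n$ so as to minimize the total number of bits in the edge lengths. They proved it NP-hard on multigraphs.

Each edge costs between $1$ and $1+\log n$ bits, so an arbitrary order is an $O(\log n)$-approximation. Three lines of work bear on improving this ratio:
\begin{itemize}
\item \emph{Reordering heuristics}, such as shingle ordering \cite{CKL09} and recursive bisection \cite{DKK16}, are effective in practice but come with no better worst-case ratio.
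\item \emph{Algorithms for restricted graphs}: Mestre and Pupyrev \cite{MP22} gave the first nontrivial guarantee, a ratio of $O(\log t)$ on graphs of treewidth $t$. This is still $O(\log n)$ in general.
\item \emph{Spreading metrics} are the standard tool for layout and hierarchical clustering problems. For logarithmic costs they give $O(\log n)$ \cite{RP17}.
\end{itemize}

We determine the approximability of MLogA up to the value of a constant. The approach comes from the study of attention in transformers. Wolfson and Wagner \cite{WW26} applied locality-sensitive hashing (LSH) to the \emph{positions} in a sequence. They wrote a bias that depends on $|i-j|$ as an exact mixture of contiguous block masks, with random widths and shifts. A computation with a smooth bias then becomes a collection of unbiased computations on small blocks. The MLogA objective is also a function of $|i-j|$, closely related to the logarithmic bias treated in \cite{WW26}. The difference is that the positions are now the unknowns.

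Our structural result, Theorem~\ref{thm:structure}, uses this mixture to eliminate the positions. Up to a constant, the optimum of MLogA is a weighted sum, over block widths $b$, of the cost of cutting the graph into parts of at most $b$ vertices. The partitions for different widths can be chosen independently. Moreover, replacing $b$ by a fixed power of $b$ loses only a constant.

Our algorithmic result, Theorem~\ref{thm:partition}, exploits this slack. When a polynomial increase in part size is allowed, bounded-size partitioning has a constant-factor approximation, up to a small additive term. Together, the two results give a constant-factor approximation for MLogA (Theorem~\ref{thm:main}).

The technical work is in the second step. Known relaxations lose a factor that grows with the part size, and random walks lose a square root in the fraction of edges cut. We use a diffusion in which the flow on an edge is capped by the value at its higher endpoint. The logarithm of its output varies slowly, in the $\ell_1$ sense, on \emph{every} set of low conductance. This gives each vertex a short list of other vertices, such that some near-optimal partition has each of its parts inside a list. A second LSH scheme, this time on vertices, then finds such a partition.

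\section{Our Results in Detail}\label{sec:results}

Throughout, $G=(V,E)$ is an undirected graph on $n$ vertices with positive integer edge weights $w_{xy}$, given in binary, and total weight $W$. It has no loops or isolated vertices, and $w_{xy}=0$ for non-edges. We write $d_u$ for the weighted degree of $u$. For $S\subseteq V$, let $\vol(S)=\sum_{u\in S}d_u$, let $E(S)$ be the set of edges inside $S$, and let $\partial S$ be the total weight of the edges leaving $S$. The \emph{conductance} of a nonempty set $S$ is $\phi(S)=\partial S/\vol(S)$. For $f:V\to\mathbb R$ we put $\norm{\nabla f}=\sum_{xy\in E}w_{xy}|f(x)-f(y)|$. Finally, $\log$ has base $2$ and $z_+=\max\{z,0\}$.

\textbf{Arrangements.} The cost of a bijection $\pi:V\to\{1,\ldots,n\}$ is
\[
\cost(\pi)=\sum_{xy\in E}w_{xy}\bigl(1+\log|\pi(x)-\pi(y)|\bigr),
\]
and $\OPT$ denotes the minimum cost. Note that $\OPT\geq W$. Rounding the logarithm down, as in \cite{MP22}, changes costs by a factor of at most $2$.

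\textbf{Partitions.} For a partition $\cP$ of $V$, let $\cut(\cP)$ be the weight of the edges between different parts. Let $c(k)$ be the minimum of $\cut(\cP)$ over partitions whose parts have at most $k$ vertices. Thus $c$ is nonincreasing, $c(1)=W$, and $c(k)=0$ for $k\geq n$.

\begin{theorem}[approximability of MLogA]\label{thm:main}
There is a polynomial-time algorithm that, for every weighted graph, returns an arrangement $\pi$ with $\cost(\pi)\leq732\cdot\OPT$. Moreover, there is a constant $\varepsilon_0>0$ such that approximating $\OPT$ within a factor $1+\varepsilon_0$ is NP-hard, even on simple unweighted graphs.
\end{theorem}

We have not optimized the constant. The algorithm rests on the following description of the optimum, which makes no reference to orderings.

\begin{theorem}[structure of the optimum]\label{thm:structure}
Let $\Lambda=\sum_{b\geq1}c(b)/(b+1)$. Then $\Lambda\leq\OPT\leq10\Lambda$.
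\end{theorem}

The next theorem supplies the partitions.

\begin{theorem}[partitioning with polynomial slack]\label{thm:partition}
Let $k\geq2$, $q\geq4$ and $1/\theta\geq2$ be integers, and let $K=(k/\theta)^{q+3}$. In time polynomial in the input length, $q$ and $1/\theta$, one can compute:
\begin{enumerate}
\item A partition $\cP$ into parts of at most $K$ vertices, with
\[
\cut(\cP)\leq(2+8/q)\,c(k)+12\theta W.
\]
\item A nonempty set $A$ of at most $K$ vertices, with
\[
\phi(A)\leq(1+4/q)\min_{1\leq|S|\leq k}\phi(S)+6\theta.
\]
\end{enumerate}
\end{theorem}

To interpret the second item, suppose that some set $S$ of at most $k$ vertices has conductance $\phi>0$. Taking $q=\Theta(1/\varepsilon)$ and $\theta=\Theta(\varepsilon\phi)$ gives conductance $(1+\varepsilon)\phi$ with $(k/(\varepsilon\phi))^{O(1/\varepsilon)}$ vertices. The random-walk algorithms of \cite{KL12,OT12} give conductance $O(\sqrt{\phi/\delta})$ with volume $O(\vol(S)^{1+\delta})$, for $\delta\in(0,1)$. We allow a larger polynomial and remove the square root. We need no seed set, and we assume nothing about the internal connectivity of $S$.

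\section{Positional LSH for Logarithmic Costs}\label{sec:lsh}

This section proves Theorem~\ref{thm:structure}. We pass from arrangements to partitions by hashing positions, and return by sorting hash values.

\subsection{From Arrangements to Partitions via Random Binning}

We use an integer version of the random binning scheme of \cite{RR07,WW26}.

\begin{definition}
For an integer width $b\geq1$, draw $a$ uniformly from $\{0,\ldots,b-1\}$, and hash each position $i$ to $h_b(i)=\lfloor(i+a)/b\rfloor$.
\end{definition}

The bins are intervals of at most $b$ positions. Two positions at distance $t$ are separated with probability $\min\{1,t/b\}$. For any arrangement $\pi$, the bins of $h_b\circ\pi$ partition $V$ into parts of at most $b$ vertices. Taking the expected cut gives
\begin{equation}\label{eq:onewidth}
c(b)\leq\sum_{xy\in E}w_{xy}\min\Bigl\{1,\frac{|\pi(x)-\pi(y)|}{b}\Bigr\}.
\end{equation}
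In \cite{WW26}, Gamma-distributed widths reproduce an exponential decay. For a logarithm, the right weight for width $b$ is $1/(b+1)$.

\begin{lemma}\label{lem:mixture}
If $|i-j|=t\geq1$, then
$\sum_{b\geq1}\frac{1}{b+1}\Pr[h_b(i)\neq h_b(j)]=1+\frac12+\cdots+\frac1t$.
\end{lemma}
\begin{proof}
The widths $b<t$ contribute $\frac12+\cdots+\frac1t$. The others contribute $t\sum_{b\geq t}\frac1{b(b+1)}=1$.
\end{proof}

The harmonic sum is at most $1+\log t$. Summing \eqref{eq:onewidth} with weights $1/(b+1)$, for an optimal $\pi$, therefore proves $\Lambda\leq\OPT$.

\subsection{From Partitions to Arrangements via Sorting}

Only $O(\log\log n)$ widths matter. Let $k_i=2^{2^i}$ for $i\geq0$, let $r$ be the least index with $k_r\geq n$, and put
\[
\Sigma=\sum_{i=0}^{r-1}2^ic(k_i).
\]

\begin{lemma}\label{lem:scales}
$\Lambda\geq W/2+\Sigma/5$.
\end{lemma}
\begin{proof}
The term $b=1$ of $\Lambda$ equals $W/2$. Put $k_{-1}=1$. Since $c$ is nonincreasing, it suffices to show that $\sum_{k_{i-1}<b\leq k_i}1/(b+1)\geq2^i/5$. For $i=0$ the sum is $1/3$, and for $i=1$ it is $9/20$. For $i\geq2$, write $\kappa=k_{i-1}\geq4$. The sum is at least
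\[
\ln\frac{\kappa^2+2}{\kappa+2}\geq\ln\frac{2\kappa}{3}\geq\frac25\log\kappa=\frac{2^i}{5}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:sort}
Let $p\geq1$, and let $\cP_0,\ldots,\cP_{r-1}$ be partitions of $V$, not necessarily nested. Suppose that the parts of $\cP_i$ have at most $k_i^p$ vertices. Then one can compute in polynomial time an arrangement $\pi$ with
\[
\cost(\pi)\leq(1+p)W+2p\sum_{i=0}^{r-1}2^i\cut(\cP_i).
\]
\end{lemma}
\begin{proof}
Let $\cP_r=\{V\}$, which also satisfies the size condition. Number the parts of each partition. Sort the vertices lexicographically by their part numbers in $\cP_r,\cP_{r-1},\ldots,\cP_0$, in this order. Call a part of the common refinement of $\cP_j,\ldots,\cP_r$ a \emph{$j$-cell}. Every $j$-cell occupies an interval of at most $k_j^p$ positions.

An edge that no partition cuts lies in a $0$-cell, so the logarithm of its length is at most $p$. For any other edge, let $i$ be the largest index such that $\cP_i$ cuts it. The edge lies in an $(i+1)$-cell, so the logarithm of its length is at most $p2^{i+1}$. Summing over the edges gives the bound.
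\end{proof}

Applying Lemma~\ref{lem:sort} with $p=1$ and optimal partitions gives $\OPT\leq2W+2\Sigma$. By Lemma~\ref{lem:scales} this is at most $10\Lambda$, which completes the proof of Theorem~\ref{thm:structure}.

\section{Constant-Factor Approximation Algorithm}\label{sec:alg}

We now prove Theorem~\ref{thm:partition} and deduce the algorithm of Theorem~\ref{thm:main}. Fix $k,q,\theta$ as in Theorem~\ref{thm:partition}. We run a diffusion from every vertex $v$ and record the list $C_v$ of vertices that receive a noticeable share of its mass. We then hash each vertex to some $v$ whose list contains it.

\subsection{A Diffusion with Capped Flow}

For $a\geq b\geq0$ define
\[
J(a,b)=\min\Bigl\{a,\frac{a-b}{\theta}\Bigr\},\qquad J(b,a)=-J(a,b).
\]
This is the flow, per unit of edge weight, from an endpoint with value $a$ to an endpoint with value $b$. It reaches its cap $a$ as soon as the two values differ by a $\theta$ fraction of $a$. On $[0,\infty)^2$, the function $J$ is nondecreasing in its first argument and $(1/\theta)$-Lipschitz in its second. It also satisfies $J(a,b)\geq-b$ everywhere.

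\begin{lemma}\label{lem:diffusion}
For each $v\in V$ one can compute, in time polynomial in the input length and $1/\theta$, a function $F_v:V\to(0,1]$ such that:
\begin{enumerate}
\item[(a)] $\sum_ud_uF_v(u)\leq2d_v$.
\item[(b)] $F_v(v)\geq\theta/2$.
\item[(c)] For every $f:V\to[0,\infty)$,
\[
\sum_{y\in V}f(y)\sum_{x\in V}w_{xy}\Bigl(\frac{F_v(x)}{F_v(y)}-1\Bigr)_+\;\leq\;\norm{\nabla f}+2\theta\sum_{u\in V}d_uf(u).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
For $F:V\to[0,\infty)$, define
\[
(TF)(u)=F(u)+\frac\theta2\Bigl[\frac1{d_u}\sum_xw_{xu}J\bigl(F(x),F(u)\bigr)-\theta F(u)+\theta\,\mathbf 1\{u=v\}\Bigr].
\]
Let $F_v=T^t\mathbf 1$, where $\mathbf 1$ is the all-ones function and $t=\lceil2\theta^{-2}\log(2W/d_v)\rceil$.

\textbf{Monotonicity.} The value $(TF)(u)$ is nondecreasing in $F(x)$ for $x\neq u$. It is also nondecreasing in $F(u)$, since its slope in that variable is at least $1-\frac\theta2(\frac1\theta+\theta)>0$. Hence $F\leq F'$ implies $TF\leq TF'$. We have $T\mathbf 1\leq\mathbf 1$, and $T(z\mathbf 1)\geq(1-\theta^2/2)z\mathbf 1$ for all $z>0$. So the iterates are positive and form a nonincreasing sequence. In particular $TF_v\leq F_v$, which says that
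\begin{equation}\label{eq:super}
\sum_xw_{xu}J\bigl(F_v(x),F_v(u)\bigr)\leq\theta d_u\bigl(F_v(u)-\mathbf 1\{u=v\}\bigr)\qquad\text{for all }u.
\end{equation}
All values of $T^j\mathbf 1$ lie in $(0,1]$ and are integer multiples of $(2\theta^{-2}\prod_ud_u)^{-j}$. The iteration can therefore be carried out exactly in polynomial time.

\textbf{Proof of (a).} Let $M_j=\sum_ud_u(T^j\mathbf 1)(u)$. The flow terms cancel by antisymmetry, so
\[
M_{j+1}-d_v=(1-\theta^2/2)(M_j-d_v).
\]
Since $M_0=2W$, our choice of $t$ gives $M_t\leq2d_v$.

\textbf{Proof of (b).} Apply \eqref{eq:super} at $u=v$ and use $J(a,b)\geq-b$. This gives $-F_v(v)\leq\theta(F_v(v)-1)$, so $F_v(v)\geq\theta/(1+\theta)\geq\theta/2$.

\textbf{Proof of (c).} Multiply \eqref{eq:super} by $f(u)/F_v(u)$ and sum over $u$. The right-hand side is at most $\theta\sum_ud_uf(u)$. We bound the left-hand side from below, one edge at a time.

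Name the endpoints of an edge so that $a=F_v(x)\geq b=F_v(y)$, and put $\xi=J(a,b)/a\in[0,1]$. The edge contributes $w_{xy}$ times
\begin{equation}\label{eq:edge}
\xi\,\frac ab\,f(y)-\xi f(x)=\xi\Bigl(\frac ab-1\Bigr)f(y)+\xi\bigl(f(y)-f(x)\bigr).
\end{equation}
We claim that $(1-\xi)(a/b-1)\leq\theta$. This is clear if $\xi=1$. Otherwise $b/a=1-\theta\xi$, and
\[
(1-\xi)\Bigl(\frac ab-1\Bigr)=\theta\xi\cdot\frac{1-\xi}{1-\theta\xi}\leq\theta.
\]
It follows that \eqref{eq:edge} is at least
\[
\Bigl(\frac ab-1\Bigr)f(y)-\theta f(y)-|f(x)-f(y)|.
\]
Now sum over the edges with weights $w_{xy}$. The first terms add up to the left-hand side of (c). The two subtracted terms add up to at most $\theta\sum_ud_uf(u)$ and $\norm{\nabla f}$, respectively. This proves (c).
\end{proof}

The functions $F_v$ are computed without knowing any good set, and (c) holds for all $f$ simultaneously. In the analysis we may therefore choose $f$ using both an unknown optimal set and the functions $F_v$ themselves.

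\subsection{Short Lists that Cover Every Small Set}

Define the list of $v$ by
\[
C_v=\Bigl\{u\in V:\ d_uF_v(u)\geq\frac\theta2\Bigl(\frac\theta k\Bigr)^{q+1}d_v\Bigr\}.
\]
By Lemma~\ref{lem:diffusion}(b), $v\in C_v$. By Lemma~\ref{lem:diffusion}(a) and $4/\theta\leq(k/\theta)^2$,
\begin{equation}\label{eq:listsize}
|C_v|\leq\frac4\theta\Bigl(\frac k\theta\Bigr)^{q+1}\leq K.
\end{equation}
Call a probability vector $\nu(u)=(\nu_v(u))_{v\in V}$ \emph{admissible for $u$} if $\nu_v(u)>0$ implies $u\in C_v$. A small set need not fit inside one list. The next lemma shows that it can be shared fractionally among lists, at a cost controlled by its boundary.

\begin{lemma}\label{lem:share}
Let $S\subseteq V$ with $1\leq|S|\leq k$. There are admissible vectors $\nu(u)$, for $u\in S$, such that
\[
\sum_{xy\in E(S)}w_{xy}\norm{\nu(x)-\nu(y)}_1\leq\frac4q\,\partial S+6\theta\,\vol(S).
\]
\end{lemma}

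\begin{proof}
We first construct vectors that vary slowly, and then make them admissible.

\textbf{Slowly varying vectors.} For $u,v\in S$ put
\[
\mu_v(u)=\frac{F_v(u)^{1/q}}{Z(u)},\qquad Z(u)=\sum_{v'\in S}F_{v'}(u)^{1/q},
\]
and set $\mu_v(u)=0$ if $u\notin S$ or $v\notin S$. Let
\[
I=\sum_{xy\in E(S)}w_{xy}\norm{\mu(x)-\mu(y)}_1.
\]
The functions $\mu_v$ sum to the indicator of $S$, so
\begin{equation}\label{eq:unity}
\sum_v\norm{\nabla\mu_v}=I+\partial S
\qquad\text{and}\qquad
\sum_v\sum_ud_u\mu_v(u)=\vol(S).
\end{equation}
Consider an edge of $E(S)$, with endpoints named so that $Z(x)\geq Z(y)$. Since $\mu(x)$ and $\mu(y)$ are probability vectors,
\begin{align*}
\norm{\mu(x)-\mu(y)}_1
&=2\sum_{v\in S}\bigl(\mu_v(x)-\mu_v(y)\bigr)_+
\leq2\sum_{v\in S}\frac{\bigl(F_v(x)^{1/q}-F_v(y)^{1/q}\bigr)_+}{Z(y)}\\
&=2\sum_{v\in S}\mu_v(y)\Bigl(\Bigl(\frac{F_v(x)}{F_v(y)}\Bigr)^{1/q}-1\Bigr)_+
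\leq\frac2q\sum_{v\in S}\mu_v(y)\Bigl(\frac{F_v(x)}{F_v(y)}-1\Bigr)_+.
\end{align*}
The last step uses $z^{1/q}-1\leq(z-1)/q$. Sum over $E(S)$ with weights $w_{xy}$, and for each $v$ apply Lemma~\ref{lem:diffusion}(c) with $f=\mu_v$. By \eqref{eq:unity},
\[
I\leq\frac2q\bigl(I+\partial S+2\theta\,\vol(S)\bigr).
\]
Since $2/q\leq1/2$, the term $I$ on the right can be absorbed on the left. We obtain
\begin{equation}\label{eq:inner}
I\leq\frac4q\,\partial S+2\theta\,\vol(S).
\end{equation}

\textbf{Admissibility.} For $u\in S$, let $\eta(u)=\sum_{v:\,u\notin C_v}\mu_v(u)$ be the inadmissible mass at $u$. Call $u$ \emph{light} if $d_u<\theta\,\vol(S)/k$. The light vertices have total volume at most $\theta\,\vol(S)$.

Suppose that $u\in S$ is not light, and let $v\in S$ satisfy $u\notin C_v$. Then $d_v\leq\vol(S)\leq kd_u/\theta$. By the definition of $C_v$ and Lemma~\ref{lem:diffusion}(b),
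\[
F_v(u)<\frac\theta2\Bigl(\frac\theta k\Bigr)^q\leq F_u(u)\Bigl(\frac\theta k\Bigr)^q.
\]
Since $Z(u)\geq F_u(u)^{1/q}$, this gives $\mu_v(u)<\theta/k$. Hence $\eta(u)\leq\theta$ whenever $u$ is not light, and altogether $\sum_{u\in S}d_u\eta(u)\leq2\theta\,\vol(S)$.

Obtain $\nu(u)$ from $\mu(u)$ by moving all inadmissible mass to the coordinate $v=u$. The result is admissible because $u\in C_u$, and $\norm{\nu(u)-\mu(u)}_1\leq2\eta(u)$. By the triangle inequality, the sum in the lemma is at most $I+4\theta\,\vol(S)$. The claim now follows from \eqref{eq:inner}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:partition}}

We use two standard tools. The first is the rounding scheme of Kleinberg and Tardos, which is an LSH scheme for probability vectors \cite{Cha02}, in its derandomized form.

\begin{fact}[\cite{KT02}]\label{fact:kt}
Given a rational probability vector $\nu(u)$ over a finite label set for each $u\in V$, one can find in polynomial time a labeling $h$ such that $\nu_{h(u)}(u)>0$ for all $u$, and
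\[
\sum_{xy\in E}w_{xy}\mathbf 1\{h(x)\neq h(y)\}\leq\sum_{xy\in E}w_{xy}\norm{\nu(x)-\nu(y)}_1.
\]
\end{fact}

\begin{fact}[see \cite{LR04}]\label{fact:mqi}
Given a nonempty set $C\subseteq V$, a nonempty subset $A\subseteq C$ minimizing $\partial A/\vol(A)$ can be found in polynomial time by maximum flow computations.
\end{fact}

\paragraph{Finding a partition.} Solve the linear program that minimizes $\sum_{xy\in E}w_{xy}\norm{\nu(x)-\nu(y)}_1$ over all choices of admissible vectors $\nu(u)$, $u\in V$.

To bound its value, take a partition attaining $c(k)$ and apply Lemma~\ref{lem:share} to each part. The edges between parts contribute at most $2c(k)$. The boundaries of the parts sum to $2c(k)$, and their volumes sum to $2W$. So the edges inside parts contribute at most $(8/q)c(k)+12\theta W$.

Round an optimal solution by Fact~\ref{fact:kt}, and let $\cP$ consist of the nonempty sets $h^{-1}(v)$. Then $\cut(\cP)\leq(2+8/q)c(k)+12\theta W$. Admissibility gives $h^{-1}(v)\subseteq C_v$, so each part has at most $K$ vertices by \eqref{eq:listsize}.

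\paragraph{Finding a single set.} Apply Fact~\ref{fact:mqi} to each list $C_v$, and let $A$ be the set of least conductance found. It has at most $K$ vertices. Given $S$ with $1\leq|S|\leq k$, take the vectors of Lemma~\ref{lem:share} and extend them by zero outside $S$.

For $z>0$, the level set $A_{v,z}=\{u:\nu_v(u)>z\}$ lies in $C_v$, so $\partial A_{v,z}\geq\phi(A)\vol(A_{v,z})$. Integrating over $z$ gives $\norm{\nabla\nu_v}\geq\phi(A)\sum_ud_u\nu_v(u)$. Summing over $v$ as in \eqref{eq:unity},
\[
\phi(A)\,\vol(S)\leq\sum_v\norm{\nabla\nu_v}\leq\Bigl(1+\frac4q\Bigr)\partial S+6\theta\,\vol(S).
\]
This completes the proof of Theorem~\ref{thm:partition}.\qed

\subsection{The Arrangement}\label{sec:final}

For each $i<r$, run the first item of Theorem~\ref{thm:partition} with $k=k_i$, $q=4$ and $\theta=1/k_i$. Since $k_i<n$, this takes polynomial time. It gives a partition $\cP_i$ into parts of at most $k_i^{14}$ vertices, with
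\begin{equation}\label{eq:levels}
\cut(\cP_i)\leq4c(k_i)+12W/k_i.
\end{equation}
Apply Lemma~\ref{lem:sort} with $p=14$. Using $\sum_{i\geq0}2^i/k_i<1.3$, we get
\[
\cost(\pi)\leq15W+28\,(4\Sigma+12\cdot1.3\,W)\leq452W+112\Sigma.
\]
Lemma~\ref{lem:scales} gives $112\Sigma\leq560\Lambda-280W$. Since $W\leq\OPT$ and $\Lambda\leq\OPT$,
\[
\cost(\pi)\leq172W+560\Lambda\leq732\cdot\OPT.
\]
This proves the first statement of Theorem~\ref{thm:main}.

\section{Ruling Out an Approximation Scheme}\label{sec:hard}

We prove the second statement of Theorem~\ref{thm:main} by a reduction from three-terminal cut. For a graph $H$ with three terminals, let $\mc(H)$ be the least number of edges whose removal separates the terminals from each other.

\begin{fact}[\cite{DJP94,ALM98}]\label{fact:mc}
There is a constant $\gamma\in(0,1)$ for which the following problem is NP-hard. The input is a simple unweighted graph $H$ with $m$ edges and three pairwise nonadjacent terminals, together with an integer $\kappa\geq\gamma m$. The task is to distinguish $\mc(H)\leq\kappa$ from $\mc(H)\geq(1+\gamma)\kappa$.
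\end{fact}

This is the gap form of the reduction from Max-Cut in \cite{DJP94}. That reduction uses one gadget of constant size and weight per edge, and the optimum is linear in the number of gadgets. Replacing each edge of weight $w$ by $w$ paths of length two gives the form stated here.

\paragraph{Construction.} Let $H$ have $s$ vertices. We may assume that $s$ exceeds any fixed constant. Set $\delta=\gamma/100$, and let $a$ be a large constant. Take a simple $D$-regular graph $X$ on $N=\Theta(s^a)$ vertices, with $D$ constant, whose nontrivial eigenvalues are at most $\delta D$ in absolute value \cite{LPS88}. Call its vertices \emph{hubs}. It has $P=ND^2$ walks $(x,y,z)$ of length two.

For each such walk with $x\neq z$, create a copy of $H$ and identify its terminals with $x,y,z$. The graph $G$ is the union of these copies; it does not contain the edges of $X$. It is simple and unweighted, and has at most $Ps$ vertices.

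\paragraph{Upper bound on the optimum.} Use an optimal three-terminal cut to assign the vertices of each copy to its three hubs. Place the vertices assigned to each hub consecutively. A hub belongs to at most $3D^2$ copies, so each group has at most $3D^2s$ vertices. At most $\mc(H)$ edges of each copy join different groups. Hence
\begin{equation}\label{eq:hardupper}
\OPT\leq P\Bigl(m\bigl(1+\log(3D^2s)\bigr)+\mc(H)\bigl(1+\log(Ps)\bigr)\Bigr).
\end{equation}

\paragraph{Lower bound on the optimum.} Fix an arrangement and let $R=\lfloor\delta N\rfloor$. For each integer $j$, let $B_j$ be the set of hubs with positions in $((j-1)R,(j+1)R]$. Then $|B_j|\leq2\delta N$, and each hub lies in two of these sets. Any two hubs at distance at most $R$ lie in a common $B_j$.

Choose one of the $P$ walks uniformly. By the expander mixing lemma for $X$ and its square, each of the pairs $(x,y)$, $(y,z)$ and $(x,z)$ lies inside $B_j$ with probability at most
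\[
\frac{|B_j|}N\Bigl(\frac{|B_j|}N+\delta\Bigr)\leq3\delta\,\frac{|B_j|}N.
\]
Sum over $j$ and over the three pairs. For at least a $1-18\delta$ fraction of the walks, the three hubs are pairwise more than $R$ apart, and in particular distinct.

In the copy belonging to such a walk, every simple path between two terminals contains an edge longer than $R/s$. The edges longer than $R/s$ therefore form a three-terminal cut, and
\begin{equation}\label{eq:hardlower}
\OPT\geq(1-18\delta)\,P\,\mc(H)\log(R/s).
\end{equation}

\paragraph{The gap.} We have $\log s=O(1/a)\log N$ and $m\leq\kappa/\gamma$. If $\mc(H)\leq\kappa$, then \eqref{eq:hardupper} gives $\OPT\leq(1+O(1/a))\,\kappa P\log N$. If $\mc(H)\geq(1+\gamma)\kappa$, then \eqref{eq:hardlower} gives
\[
\OPT\geq(1-O(1/a))(1+\gamma/2)\,\kappa P\log N.
\]
For large enough $a$, these bounds differ by a factor greater than $1+\gamma/4$. This completes the proof of Theorem~\ref{thm:main}. Both bounds remain valid if the logarithm in the objective is rounded down.

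\section{Generality: Logarithmic Costs beyond MLogA}

\emph{Powers of the logarithm.} Fix $\alpha>0$, and charge $(1+\log t)^\alpha$ for an edge of length $t$. The arrangement of Section~\ref{sec:final}, which does not depend on $\alpha$, is an $O_\alpha(1)$-approximation for this objective. Indeed, the proof of Lemma~\ref{lem:sort} and \eqref{eq:levels} bound its cost by $O_\alpha\bigl(W+\sum_i2^{\alpha i}c(k_i)\bigr)$. By \eqref{eq:onewidth}, it remains to check that
\[
\sum_{i\geq0}2^{\alpha i}\min\{1,t/k_i\}=O_\alpha\bigl((1+\log t)^\alpha\bigr).
\]
The terms with $k_i\leq t^2$ have $2^i\leq2\log t$ and are bounded by a geometric series. The other terms are at most $2^{\alpha i}k_i^{-1/2}$, and these have a finite sum.

\emph{Hierarchical clustering.} In the logarithmic version of Dasgupta's objective \cite{Das16}, one seeks a rooted tree with leaf set $V$. An edge $xy$ pays $w_{xy}\log\ell_{xy}$, where $\ell_{xy}\geq2$ counts the leaves under the least common ancestor of $x$ and $y$. Listing the leaves from left to right shows that every tree costs at least $\OPT/2$. The cells in the proof of Lemma~\ref{lem:sort} form a tree, and that proof bounds the cost of this tree by the same quantity as $\cost(\pi)$. We thus obtain a constant ratio, where \cite{RP17} gives $O(\log n)$. The same holds with $\log(1+\ell_{xy})$ in place of $\log\ell_{xy}$.

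\emph{Omitting the first bit.} MLogA is sometimes written with cost $\log t$, so that edges of length one are free. A simple graph has fewer than $n$ such edges in any arrangement. On simple unweighted graphs of average degree at least $3$, the two objectives are therefore within a factor $4$, and the ratio remains constant. We make no claim for this variant on other graphs.

\emph{What needs a logarithmic cost.} The mixture of Lemma~\ref{lem:mixture} has analogues for other concave costs. However, our algorithm also needs the cost to change by only a constant factor when lengths are raised to a fixed power. It therefore gives no guarantee of this kind for costs $t^\alpha$, or for Minimum Linear Arrangement.

\section{Related Work}

MLogA was introduced in \cite{CKL09} and studied further in \cite{DKK16,MP22}. Theorem~\ref{thm:main} removes the dependence on treewidth from the guarantee of \cite{MP22}. Random binning is due to Rahimi and Recht \cite{RR07}, and we take its use as an exact decomposition of a positional cost from \cite{WW26}. Yoon and Lindstrom \cite{YL06} had earlier related logarithmic edge lengths to cache misses averaged over block sizes. Scale-by-scale comparisons with bounded-size partitions also appear in work on hierarchical clustering \cite{RP17,CC17}.

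When parts may exceed their size limit only by a constant factor, the known ratios for $c(k)$ include $O(\log n)$ \cite{ENRS99}, $O(\sqrt{\log n\log(n/k)})$ \cite{KNS09} and $O(\log k)$ \cite{Lee17}. Polynomial slack was exploited through random walks by Arora, Barak and Steurer \cite{ABS15}, Kwok and Lau \cite{KL12}, and Oveis Gharan and Trevisan \cite{OT12}, with a square-root loss. These are the results closest to Theorem~\ref{thm:partition}. Our theorem says nothing about sets of linear size, so it is consistent with the recently announced constant-factor hardness of uniform sparsest cut \cite{Ope26}.

Flows and nonlinear diffusions have been used before to avoid the square root. Flow-based improvement \cite{LR04,OZ14} and $p$-norm flow diffusion \cite{FWY20} give guarantees that depend on the overlap between a seed set and the target. Capacity releasing diffusion \cite{WFH17}, the nearest in spirit to our iteration, assumes that the target is well connected internally. The proof of Lemma~\ref{lem:diffusion}(c) is a discrete $\ell_1$ version of J.~Moser's logarithmic estimate for supersolutions \cite{Mos61}. Its form was suggested by the limit of $p$-harmonic functions as $p\to1$, studied by R.~Moser \cite{Mos07}. The weights in Lemma~\ref{lem:share} are a fractional counterpart of clustering with exponential shifts \cite{MPX13}.

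\section{Conclusions and Limitations}

Minimum Logarithmic Arrangement has a constant-factor approximation on all weighted graphs, and it has no approximation scheme unless $\mathrm P=\mathrm{NP}$. Positional LSH exposes the polynomial slack in the problem, and the capped diffusion turns that slack into a constant ratio.

The result is theoretical, and we report no experiments. The proved constant is far too large to explain compression rates in practice, and the best achievable constant remains open. The algorithm runs a diffusion from every vertex and solves linear programs, so its running time is far from linear. We also do not treat the gap objectives of \cite{CKL09,DKK16}, which charge for differences between consecutive neighbors of a vertex. Finally, we do not know whether the exponent of $k$ in Theorem~\ref{thm:partition} can be brought arbitrarily close to $1$ while keeping a constant ratio.

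\section*{AI Use Statement}
The results and text of this paper were produced by an AI system. The proofs have not been formally verified.

\begin{thebibliography}{ENRS99}
\small
\bibitem[ABS15]{ABS15} S.~Arora, B.~Barak and D.~Steurer. Subexponential algorithms for unique games and related problems. \emph{J.~ACM}, 2015.
\bibitem[ALM+98]{ALM98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J.~ACM}, 1998.
\bibitem[BV04]{BV04} P.~Boldi and S.~Vigna. The WebGraph framework I: Compression techniques. \emph{WWW}, 2004.
\bibitem[CC17]{CC17} M.~Charikar and V.~Chatziafratis. Approximate hierarchical clustering via sparsest cut and spreading metrics. \emph{SODA}, 2017.
\bibitem[Cha02]{Cha02} M.~Charikar. Similarity estimation techniques from rounding algorithms. \emph{STOC}, 2002.
\bibitem[CKL+09]{CKL09} F.~Chierichetti, R.~Kumar, S.~Lattanzi, M.~Mitzenmacher, A.~Panconesi and P.~Raghavan. On compressing social networks. \emph{KDD}, 2009.
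\bibitem[Das16]{Das16} S.~Dasgupta. A cost function for similarity-based hierarchical clustering. \emph{STOC}, 2016.
\bibitem[DJP+94]{DJP94} E.~Dahlhaus, D.~Johnson, C.~Papadimitriou, P.~Seymour and M.~Yannakakis. The complexity of multiterminal cuts. \emph{SIAM J.~Comput.}, 1994.
\bibitem[DKK+16]{DKK16} L.~Dhulipala, I.~Kabiljo, B.~Karrer, G.~Ottaviano, S.~Pupyrev and A.~Shalita. Compressing graphs and indexes with recursive graph bisection. \emph{KDD}, 2016.
\bibitem[ENRS99]{ENRS99} G.~Even, J.~Naor, S.~Rao and B.~Schieber. Fast approximate graph partitioning algorithms. \emph{SIAM J.~Comput.}, 1999.
\bibitem[FWY20]{FWY20} K.~Fountoulakis, D.~Wang and S.~Yang. $p$-Norm flow diffusion for local graph clustering. \emph{ICML}, 2020.
\bibitem[KL12]{KL12} T.~C.~Kwok and L.~C.~Lau. Finding small sparse cuts by random walk. \emph{RANDOM}, 2012.
\bibitem[KNS09]{KNS09} R.~Krauthgamer, J.~Naor and R.~Schwartz. Partitioning graphs into balanced components. \emph{SODA}, 2009.
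\bibitem[KT02]{KT02} J.~Kleinberg and \'E.~Tardos. Approximation algorithms for classification problems with pairwise relationships: Metric labeling and Markov random fields. \emph{J.~ACM}, 2002.
\bibitem[Lee17]{Lee17} E.~Lee. Partitioning a graph into small pieces with applications to path transversal. \emph{SODA}, 2017.
\bibitem[LPS88]{LPS88} A.~Lubotzky, R.~Phillips and P.~Sarnak. Ramanujan graphs. \emph{Combinatorica}, 1988.
\bibitem[LR04]{LR04} K.~Lang and S.~Rao. A flow-based method for improving the expansion or conductance of graph cuts. \emph{IPCO}, 2004.
\bibitem[Mos61]{Mos61} J.~Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm.\ Pure Appl.\ Math.}, 1961.
\bibitem[Mos07]{Mos07} R.~Moser. The inverse mean curvature flow and $p$-harmonic functions. \emph{J.~Eur.\ Math.\ Soc.}, 2007.
\bibitem[MP22]{MP22} J.~Mestre and S.~Pupyrev. Approximating the minimum logarithmic arrangement problem. \emph{ISAAC}, 2022.
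\bibitem[MPX13]{MPX13} G.~Miller, R.~Peng and S.~C.~Xu. Parallel graph decompositions using random shifts. \emph{SPAA}, 2013.
\bibitem[Ope26]{Ope26} OpenAI. Constant-factor hardness of uniform sparsest cut. Preprint, 2026.
\bibitem[OT12]{OT12} S.~Oveis Gharan and L.~Trevisan. Approximating the expansion profile and almost optimal local graph clustering. \emph{FOCS}, 2012.
\bibitem[OZ14]{OZ14} L.~Orecchia and Z.~A.~Zhu. Flow-based algorithms for local graph clustering. \emph{SODA}, 2014.
\bibitem[RP17]{RP17} A.~Roy and S.~Pokutta. Hierarchical clustering via spreading metrics. \emph{J.~Mach.\ Learn.\ Res.}, 2017.
\bibitem[RR07]{RR07} A.~Rahimi and B.~Recht. Random features for large-scale kernel machines. \emph{NIPS}, 2007.
\bibitem[WFH+17]{WFH17} D.~Wang, K.~Fountoulakis, M.~Henzinger, M.~Mahoney and S.~Rao. Capacity releasing diffusion for speed and locality. \emph{ICML}, 2017.
\bibitem[WW26]{WW26} D.~Wolfson and T.~Wagner. Positional LSH: Binary block matrix approximation for attention with linear biases. arXiv:2605.09472, 2026.
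\bibitem[YL06]{YL06} S.-E.~Yoon and P.~Lindstrom. Mesh layouts for block-based caches. \emph{IEEE Trans.\ Vis.\ Comput.\ Graph.}, 2006.
\end{thebibliography}

\end{document}
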